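# Smoothing curves with infinitely many kinks: minimax rates for maxima of smooth families

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinks often arise because a curve is the best of several smooth alternatives, $f(x)=\max_{j\le k}\max_{y\in[0,1]^m}F_j(x,y)$. Such a curve can have infinitely many kinks, arbitrarily small and arbitrarily close together. We study its estimation on $[0,1]$ in Gaussian white noise when the $F_j$ have Hölder smoothness $s>2$. For $m\le1$ we determine the metric entropy and the minimax mean integrated squared error up to logarithmic factors, uniformly in $k$. A choice among $k$ regimes divides the sample size by $k^{1-2/s}$, until the rate $n^{-4/5}$ of convex regression is reached. Maximisation over one continuous variable reduces the smoothness from $s$ to $s^2/(2s-2)$. For $k=1$ and any $m$, the rate $n^{-4/5}$ can be improved by a power of $n$ if and only if $s>m+1$. In that range, for $m\ge2$, we give close but unequal bounds on the exponent. One piecewise polynomial estimator attains our upper bounds within a factor $n^{o(1)}$ without knowing $s$, $k$ or $m$. With two covariates, the factor $k^{1-2/s}$ no longer describes the uniform entropy.

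# 1 Introduction

## 1.1 Aims and motivations

A main reason for locating the kinks of a regression function, that is, the jumps of its derivative, is to smooth the function between them. This is the use that Cheng and Raimondo (2008) make of their zero-crossing estimator. It requires the kinks to be few, large and well separated.

A very common source of kinks guarantees none of this. A kink appears whenever a system switches to the best of its smooth alternatives: a firm changes its production plan, a material changes phase, or one hill disappears behind another on the skyline. Up to sign, the observed curve is then the value of an optimisation problem,

$$f(x)=\max_{1\le j\le k}\ \max_{y\in[0,1]^m}F_j(x,y),\qquad x\in[0,1].\tag{1}$$

Even the maximum of two infinitely differentiable functions can have infinitely many kinks. We ask how much of the smoothness of the $F_j$ remains available for estimating $f$.

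## 1.2 Model and assumptions

We observe

$$dY(x)=f(x)\,dx+n^{-1/2}dW(x),\qquad x\in[0,1],\tag{2}$$

where $W$ is a standard Wiener process. Fix $s>2$, and let $\ell$ be the largest integer smaller than $s$. The norm $\|F\|_{C^s}$ is the maximum of the uniform norms of the partial derivatives up to order $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

The class $\mathcal V_s(k,m)$ consists of the functions (1) with $\|F_j\|_{C^s}\le1$. When $m=0$ there is no variable $y$. Neither the $F_j$ nor the maximisers are observed, and nothing is assumed about the kinks.

Let $H(\epsilon)$ be the logarithm of the number of uniform balls of radius $\epsilon$ needed to cover the class, and let

$$R_n=\inf_{\hat f}\sup_{f\in\mathcal V_s(k,m)}E\|\hat f-f\|_2^2.$$

Throughout, $\epsilon$ is small and $n$ is large. Positive constants $c,C$, and those implicit in $\asymp$, depend on $s$, $m$ and any exponent fixed in a statement, but never on $k$.

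## 1.3 Results and contribution

The function $f(x)+x^2/2$ is convex, and taking a maximum does not increase uniform distances. The classical entropy bounds for convex functions (Bronshtein, 1976) and Hölder balls (Kolmogorov and Tikhomirov, 1959) therefore give

$$H(\epsilon)\le C\min\{\epsilon^{-1/2},\ k\,\epsilon^{-(m+1)/s}\}.\tag{3}$$

We show that the second term can be improved. Put

$$\sigma_m=\frac{s^2}{s+m(s-2)},\qquad \Lambda(\epsilon)=\min\{\epsilon^{-1/2},\ k^{1-2/s}\epsilon^{-1/\sigma_m}\}.\tag{4}$$

Up to logarithms, $H$ is at most $\Lambda$ for every $m$, and is of the order of $\Lambda$ for $m\le1$ (Theorem 1). So a maximum of $k$ smooth curves costs $k^{1-2/s}$ rather than $k$. A maximum over one continuous variable has effective smoothness $\sigma_1=s^2/(2s-2)$.

| $s$ | 3 | 4 | 6 | 10 |
|---|---|---|---|---|
| smoothness given by (3), $k=m=1$ | 2 | 2 | 3 | 5 |
| true value $\sigma_1$ | 9/4 | 8/3 | 18/5 | 50/9 |

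For $k=1$ and any $m$ we find the exact point at which smoothness starts to help. The class is polynomially easier than the class of convex curves if and only if $s>m+1$ (Theorems 1 and 2). For $m\ge2$ and $s>m+1$ we do not determine the exponent, but our bounds on the effective smoothness differ by $O(1/s)$ as $s\to\infty$.

## 1.4 Related work

Rates for locating a single kink are given by Goldenshluger et al. (2006) and Cheng and Raimondo (2008). Finitely many singularities leave the rate of curve estimation unchanged; see Oudshoorn (1998) and, for entropy, Batenkov et al. (2015). Composite regression functions are studied by Juditsky et al. (2009) and Baraud and Birgé (2014). General bounds for $k$-fold maxima grow at least linearly in $k$ (Attias and Kontorovich, 2024).

The closest work is that of Yomdin (1986) on maxima of smooth families. We use his method of semi-algebraic approximation and his way of counting near-critical values (Yomdin and Comte, 2004). Our lower bound for $m\ge2$ borrows the staircase of Whitney (1935). To our knowledge, the exponents in (4) and the threshold $s=m+1$ are new.

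## 1.5 Paper organisation

Section 2 presents the approximation results and the least favourable families. Section 3 gives the rates and the estimator. Section 4 considers several covariates. All proofs are in Section 5.

# 2 The structure of a maximum

## 2.1 Arcs

An *arc* is a function on a closed dyadic interval which, after that interval is mapped affinely onto $[0,1]$, has the form

$$\psi(t)=\max_{u\in[0,1]^m}Q(t,u).$$

Here $Q$ is a polynomial of degree at most $\ell$ with coefficients bounded by $C$. A set of arcs *resolves* $X\subset[0,1]$ *at accuracy* $\epsilon$ if each arc is at most $f+\epsilon$ on its interval, and at every $x\in X$ some arc is at least $f(x)-\epsilon$.

**Lemma 1.** *Let $f\in\mathcal V_s(k,m)$.*

*(a) Let $\psi$ be an arc on $J$, $X\subset J$ and $V\le C$. Suppose that for every $x\in X$ there is $v\in C^2(J)$ such that $\psi+v\le f$ on $J$, with equality at $x$, and $|J|^i|v^{(i)}|\le V$ for $i=0,1,2$. Then $X$ is resolved at accuracy $\epsilon$ by $C(1+\sqrt{V/\epsilon})$ arcs.*

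*(b) A union of $p$ non-overlapping dyadic intervals of total length $\tau$ is resolved at accuracy $\epsilon$ by $C(p+\sqrt{\tau/\epsilon})$ arcs.*

## 2.2 A dichotomy lemma

Fix a dyadic number $h$. A *cell* is an index $j$ together with a closed dyadic cube of side $h$ in $[0,1]^m$. It is *active* at $x$ if the maximum in (1) is attained in it.

A cell that is active in only a few places is cheap to describe. Cells that are active in many of the same places must cross each other often, so they are close and can be described together. The next lemma makes this precise.

**Lemma 2.** *There is $N_0=N_0(s,m)$ with the following property. Let $f\in\mathcal V_s(k,m)$, and let a dyadic interval of length $r\ge h$ be divided into $B$ equal dyadic children. Suppose that $B^3r^s\le8$ and $\epsilon\le r^s$. For each cell one can mark fewer than $N_0$ children so that the set*

$$\{x:\ x\text{ lies in an unmarked child of some cell active at }x\}$$

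*is resolved at accuracy $\epsilon$ by $CB^{N_0+3}\sqrt{r^s/\epsilon}$ arcs.*

The bound does not involve the number of cells. Iterating it gives our main tool.

**Proposition 1.** *Let $f\in\mathcal V_s(k,m)$, let $h\le\xi\le1$ be dyadic, and let $\epsilon\le h^s$. Then $[0,1]=X_1\cup X_2$, where*

*(a) $X_1$ is resolved at accuracy $\epsilon$ by $C\xi^{s/2-1}\epsilon^{-1/2}$ arcs;*

*(b) there is a list of at most $Ckh^{-m}\xi^{-1}\log^C(2\xi/h)$ pairs, each formed of a cell and a dyadic interval of length $h$, such that every $x\in X_2$ lies in the interval of a pair whose cell is active at $x$.*

*Consequently $[0,1]$ is resolved at accuracy $C\epsilon$ by $C\Lambda(\epsilon)\log^C(1/\epsilon)$ arcs.*

For $k=1$ this improves on $\epsilon^{-1/2}$ only when $s>2m$. A further argument reaches the true threshold.

**Proposition 2.** *If $s>\max(2,m+1)$, there is $\rho<1/2$ such that, for every $f\in\mathcal V_s(1,m)$, the interval $[0,1]$ is resolved at accuracy $C\epsilon$ by $C\epsilon^{-\rho}$ arcs.*

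## 2.3 Least favourable families

The lower bounds use many parabolas, each of which is maximal on its own short interval and can be raised independently of the others. The following block packs such parabolas into one smooth family.

**Lemma 3.** *Let $m\ge1$ and $s\ge m+1$. Take integers $b\ge2$, $p\ge0$ and $A\ge1/r$, where $r=(8b)^{-p}$, and put*

$$M=(b^pA)^m,\qquad w=\tfrac18(r/A)^{s/2}A^{1-m}.$$

*Then $Mw\le1$, and there are functions $G_\omega(x,y)$, indexed by $\omega=(\omega_0,\dots,\omega_{M-1})\in\{0,1\}^M$ and supported in $(-1,1)^{1+m}$, such that*

1. *$\|G_\omega\|_{C^s}\le C_b$ and $0\le G_\omega-G_0\le w^2/8$;*
2. *$G_\omega(x,y)\le0$ unless $|x-iw|<w/2$ for some $i$ with $\omega_i=1$;*
3. *$\max_yG_\omega(x,y)\ge w^2/16$ if $|x-iw|\le w/4$ and $\omega_i=1$.*

*For $m=0$ the same holds with $M=1$ and any $w\le1$.*

An *$(N,a)$-system* consists of functions $f_\omega$, $\omega\in\{0,1\}^N$, and disjoint intervals $I_1,\dots,I_N$ of length at least $c/N$, with two properties. First, $|f_\omega-f_0|\le2a$. Secondly, on $I_i$ we have $f_\omega\ge a$ if $\omega_i=1$, and $f_\omega\le0$ if $\omega_i=0$. For $s\ge m+1$ put

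$$\bar\sigma_m=2+\frac{(s-2)(s-m-1)}{(m+1)(s-m-1)+2m^2}.\tag{5}$$

**Proposition 3.** *(a) If $m\le1$, then $\mathcal V_s(k,m)$ contains a system with $a\asymp\epsilon$ and $N\asymp\Lambda(\epsilon)$.*

*(b) If $m\ge2$, $s\ge m+1$ and $\sigma>\bar\sigma_m$, then $\mathcal V_s(1,m)$ contains a system with $a\asymp\epsilon$ and $N\ge c\epsilon^{-1/\sigma}$.*

# 3 Rates of convergence and estimation

## 3.1 Minimax rates

Put

$$r_n=\min\Big\{n^{-4/5},\ \big(k^{1-2/s}/n\big)^{2\sigma_m/(2\sigma_m+1)}\Big\}.$$

**Theorem 1.** *Let $s>2$ and $k\ge1$. For every $m\ge0$,*

$$H(\epsilon)\le C\Lambda(\epsilon)\log^C(1/\epsilon),\qquad R_n\le Cr_n\log^Cn.$$

*For $m\in\{0,1\}$ we also have $H(\epsilon)\ge c\Lambda(\epsilon)$ and $R_n\ge cr_n$.*

**Theorem 2.** *Let $k=1$ and $m\ge2$.*

*(a) If $2<s\le m+1$, then $H(\epsilon)=\epsilon^{-1/2+o(1)}$ and $R_n=n^{-4/5+o(1)}$.*

*(b) If $s>m+1$, then $H(\epsilon)\le C\epsilon^{-1/2+c}$ and $R_n\le Cn^{-4/5-c}$. Moreover, for every $\sigma>\bar\sigma_m$,*

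$$H(\epsilon)\ge c\epsilon^{-1/\sigma},\qquad R_n\ge cn^{-2\sigma/(2\sigma+1)}.$$

**Remark 1.** We have $\bar\sigma_1=\sigma_1$. For fixed $m$, both $\sigma_m$ and $\bar\sigma_m$ equal

$$\frac s{m+1}+\frac{2m}{(m+1)^2}+O(1/s).$$

So for large $s$, a variable that has been maximised out costs almost as much as an additional covariate.

**Remark 2.** *Edges.* The skyline of a $C^s$ landscape, seen from afar, is an element of $\mathcal V_s(1,1)$. Suppose that the image $\mathbf 1\{x_2\le f(x_1)\}$ is observed in white noise of level $n^{-1/2}$. The squared distance between two such images is the $L^1$ distance between their edges. The same nets and systems therefore give the minimax $L^1$ error $n^{-\sigma_1/(\sigma_1+1)}$, up to logarithms.

## 3.2 An adaptive estimator

The rates can nearly be attained without searching over the $F_j$ and without locating any kink.

**(a) Local fits.** For each degree $D\le\log n$ and each dyadic interval of length at least $1/n$, project the data onto the polynomials of degree $D$ on that interval. A partition $\Pi$ into such intervals gives an estimator $\hat f_{\Pi,D}$.

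**(b) Choice of partition.** For each $D$, minimise

$$-\|\hat f_{\Pi,D}\|_2^2+C_*(D+1)|\Pi|\,n^{-1}\log n$$

over $\Pi$, where $C_*$ is a sufficiently large absolute constant. This takes one pass up the dyadic tree (Donoho, 1997).

**(c) Choice of degree.** Minimise the same criterion over $D$, and call the result $\hat f$.

**Theorem 3.** *For all $s>2$, $k\ge1$, $m\ge0$ and $\zeta>0$,*

$$\sup_{f\in\mathcal V_s(k,m)}E\|\hat f-f\|_2^2\le Cn^\zeta r_n.$$

*If $k=1$ and $s>m+1$, this risk is also at most $Cn^{-4/5-c}$.*

# 4 Several covariates

## 4.1 An arithmetic obstruction

Let $H_d(\epsilon)$ be the uniform entropy of the class (1) with $x\in[0,1]^d$. Theorem 1 suggests the order $k^{1-2/s}\epsilon^{-d/s}$ when $m=0$. This is a lower bound, but it is not the answer in the plane.

**Theorem 4.** *Let $s>2$, and allow constants to depend on $d$.*

*(a) If $k=1$, then $c\epsilon^{-(d+m)/(s+2m/d)}\le H_d(\epsilon)\le C\epsilon^{-(d+m)/s}$. If $m=0$ and $k\le\epsilon^{-d/2}$, then $H_d(\epsilon)\ge ck^{1-2/s}\epsilon^{-d/s}$.*

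*(b) Let $m=0$. There are $\gamma>0$ and a sequence of pairs $(k,\epsilon)$, with $k\to\infty$ and $\log(1/\epsilon)\asymp\log k$, along which $H_2(\epsilon)\ge ck^{1-2/s+\gamma}\epsilon^{-2/s}$.*

Part (b) uses many crossing ridges, each of which owns points that all the others miss. We take the square-difference-free sets of Ruzsa (1984), and follow Hunter et al. (2026) in turning them into such a configuration by means of tangents to parabolas. Upper bounds for configurations of this kind are studied by Cohen et al. (2025).

## 4.2 Concluding remarks

Three questions are left open: the exact logarithmic factors, the exponent for $m\ge2$ and $s>m+1$, and the exact exponents for several covariates. Theorem 4 suggests that the last belongs to incidence geometry.

# 5 Mathematical appendix

**Semi-algebraic tools.** A semi-algebraic set has *bounded complexity* if it is defined by boundedly many polynomials of bounded degree, whatever their coefficients. Projections preserve this property, and such a subset of the line has boundedly many components. Arcs have bounded complexity.

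We use the Yomdin–Gromov algebraic lemma in its triangular form (Burguet, 2008; Binyamini and Novikov, 2021).

> **(AL)** A subset of a unit cube of bounded complexity is the union of the images of boundedly many $C^2$ semi-algebraic maps $\Psi$ of bounded complexity. Each map is defined on a product of copies of $(0,1)$ and $\{0\}$, and has bounded first and second derivatives. Its $i$th component depends only on the first $i$ variables, and is increasing in the $i$th.

We need the following consequence. Let $E\subset[0,1]\times[-1,1]^q$ have bounded complexity, and divide $[0,1]$ into $B$ equal closed intervals.

> **(S)** For all but boundedly many of these intervals $J$, every point of $E$ above $J$ lies on the graph of a $C^2$ map defined on $J$. This graph is contained in $E$, and the first two derivatives of the map are at most $CB^3$.

To see this, take each $\Psi$ in (AL). Discard the intervals that meet an endpoint of the range of $\Psi_1$, or the image under $\Psi_1$ of $\{\Psi_1'\le1/B\}$. That image has boundedly many components, each of length at most $1/B$, so only boundedly many intervals are discarded. On a remaining interval that meets the range, $\Psi_1^{-1}$ is defined and its first two derivatives are at most $B$ and $CB^3$. The maps $t\mapsto\Psi(\Psi_1^{-1}(t),t')$, with $t'$ fixed, give the required graphs.

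**Proof of Lemma 1.** Consider a convex function on $J$ whose slope increases by $\nu$ in total. Cut $J$ into at most $2q$ intervals, each of length at most $|J|/q$, inside which the slope increases by at most $\nu/q$. One supporting line for each interval approximates the function within $|J|\nu/q^2$. So $C(1+\sqrt{|J|\nu/\epsilon})$ affine minorants give accuracy $\epsilon$.

For (a), apply this to $\sup v+V(x-x_J)^2/(2|J|^2)$, where $x_J$ is the left endpoint of $J$ and the supremum is over the given functions $v$. Subtracting the quadratic and adding $\psi$ turns each minorant into an arc below $f$.

For (b), apply it to $f+x^2/2$ on each interval. The total increase of slope over $[0,1]$ is bounded, so the Cauchy–Schwarz inequality gives the result. ∎

**Proof of Lemma 2.** Rescale the interval to $[0,1]$ and each cell $\Gamma$ to the unit cube, with coordinates $(t,u)$. Write the corresponding $F_j$ as $Q_\Gamma+R_\Gamma$, where $Q_\Gamma$ is its Taylor polynomial of degree $\ell$. Since $h\le r$ and $\ell\ge2$, the remainder and its first two derivatives are bounded by $\delta=Cr^s$. The arc $\psi_\Gamma=\max_uQ_\Gamma$ satisfies

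$$\psi_\Gamma\le f+\delta\ \text{ everywhere},\qquad \psi_\Gamma\ge f-\delta\ \text{ where }\Gamma\text{ is active}.\tag{6}$$

Consider each set $T$ of $N_0$ children for which some cell is active somewhere in every member of $T$. Fix one such cell, and call its arc $\psi_T$. For any cell $\Gamma$ define

$$Z_{\Gamma,T}=\{t:|\psi_\Gamma(t)-\psi_T(t)|\le2\delta\},$$

$$E_{\Gamma,T}=\{(t,u,z)\in[0,1]^{1+m}\times[-1,1]:Q_\Gamma(t,u)-\psi_T(t)=4\delta z\}.$$

Call a child *regular* for $(\Gamma,T)$ if (S) holds on it for $E_{\Gamma,T}$, and it is either contained in $Z_{\Gamma,T}$ or disjoint from it. The complexities of these two sets depend only on $s$ and $m$. Hence the number of irregular children has a bound that does not depend on $N_0$, and we choose $N_0$ larger than this bound.

Say that a child $J$ is *covered* for $\Gamma$ if, for some $T$, it is regular for $(\Gamma,T)$ and contained in $Z_{\Gamma,T}$. Mark the children in which $\Gamma$ is active somewhere and which are not covered.

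Suppose that $N_0$ children are marked, and take them as $T$. One of them, $J$, is regular for $(\Gamma,T)$. By (6), $\psi_\Gamma-\psi_T\ge-2\delta$ at a point of $J$ where $\Gamma$ is active. Likewise $\psi_\Gamma-\psi_T\le2\delta$ at a point of $J$ where the cell chosen for $T$ is active. By continuity $J$ meets $Z_{\Gamma,T}$, so it is contained in that set and is covered. This is a contradiction, so fewer than $N_0$ children are marked.

Now let $\Gamma$ be active at $t_0$, with maximiser $u_0$, in a child $J$ covered by means of $T$. Then

$$0\le\psi_\Gamma(t_0)-Q_\Gamma(t_0,u_0)\le2\delta,$$

so $(t_0,u_0,z_0)\in E_{\Gamma,T}$ for some $z_0$. Let $(u(t),z(t))$ be the map through this point given by (S), and put

$$v(t)=4\delta z(t)+R_\Gamma(t,u(t)).$$

Then $\psi_T+v=F_j(t,u(t))\le f$ on $J$, with equality at $t_0$. Also $|v|+|v'|+|v''|\le CB^3r^s$. Apply Lemma 1(a) once for each of the at most $B^{N_0+1}$ pairs $(T,J)$. ∎

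**Proof of Proposition 1.** Put $c_0=(s-2)/\{4(N_0+3)\}$. Define scales $r_i=\xi2^{-e_i}$ by

$$e_0=0,\qquad e_{i+1}=\min\{e_i+1+\lfloor c_0e_i\rfloor,\ \log_2(\xi/h)\}.$$

They reach $h$ after $p\le C+C\log\log_2(2\xi/h)$ steps. The ratios $B_i=r_i/r_{i+1}$ satisfy $B_i\le2(\xi/r_i)^{c_0}$, so $B_i^3r_i^s\le8$.

Apply Lemma 2 to every dyadic interval of length $r_i$, for every $i<p$. Let $X_1$ be the union of the sets so resolved. The number of arcs is at most

$$C\sum_ir_i^{-1}B_i^{N_0+3}\sqrt{r_i^s/\epsilon}\le C\xi^{s/2-1}\epsilon^{-1/2}\sum_i(r_i/\xi)^{(s-2)/4},$$

and the last sum is bounded. This proves (a).

If $x\notin X_1$ and $\Gamma$ is active at $x$, the child containing $x$ is marked for $\Gamma$ at every step. Each cell has at most $\xi^{-1}N_0^p$ such chains of marked intervals, and there are $kh^{-m}$ cells. This proves (b).

For the last assertion put

$$\kappa=\min\{k\epsilon^{-m/s},\epsilon^{-1/2}\},\qquad\text{so that}\qquad\Lambda(\epsilon)=\kappa^{1-2/s}\epsilon^{-1/s}.\tag{7}$$

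If $\kappa=\epsilon^{-1/2}$, use Lemma 1(b). Otherwise obtain $h$ and $\xi$ by rounding $\epsilon^{1/s}$ and $(\epsilon\kappa^2)^{1/s}$ up to dyadic numbers. By (6), the pairs in (b) give arcs that resolve $X_2$ at accuracy $Ch^s$. Both $\xi^{s/2-1}\epsilon^{-1/2}$ and $\kappa/\xi$ are of order $\Lambda(\epsilon)$. ∎

**Proof of Proposition 2.** We use induction on $m$. For $m=0$, Taylor's formula gives $\rho=1/s$. Let $m\ge1$, and let $\rho'<1/2$ be the exponent for $m-1$.

Replace each $y_l$ by $\sin^2(\pi y_l/2)$ in $F$. This leaves $f$ unchanged and multiplies the norm by at most $C$. Now $F(x,y)\le f(x)$ for all $y\in\mathbb R^m$, so every maximiser is a critical point in $y$.

Let $r$ be a small dyadic number with $\epsilon\le r^s$. Let $\tau\asymp r^\zeta$ be dyadic, where $\zeta>0$ is fixed and

$$\zeta<\min\{1,\ s-2,\ (s-1-m)/5\}.$$

Apply Proposition 1 with $h=r$ and $\xi=\tau$. The set $X_1$ needs $C\tau^{s/2-1}\epsilon^{-1/2}$ arcs. For $x\in X_2$ choose a maximiser $y(x)$ so that the points $(x,y(x))$ lie in at most $Cr^{-m}\tau^{-2}$ cubes of side $r$. We divide $X_2$ into three parts according to the derivatives of $F$ at $(x,y(x))$. Put $g=r^{s-2}$.

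*Case 1: $|\nabla_yF_x|\le g$.* On each cube let $Q$ be the Taylor polynomial of $F$. The points in question lie in the sets

$$\{|\nabla_yQ_x|\le Cg,\ \ \lambda\le Q_{xx}\le\lambda+\tau\},\qquad \lambda\in\tau\mathbb Z,\ |\lambda|\le C.$$

Apply (AL) to each of these sets, and assign each point to one image containing it. This sorts the points $x$ into at most $Cr^{-m}\tau^{-3}$ *classes*.

Two points of one image are joined inside it by a path of length at most $Cr$ along which $x$ is monotone. Integrating $d(Q_x-\lambda x)$ along this path shows that $F_x-\lambda x$ differs at the two ends by at most $\tau|x-x'|+Cr^{s-1}$.

Write $\phi_x=F(\cdot,y(x))$. Then $\phi_x''=\lambda+O(\tau)$ within distance $3r$ of $x$. So, for $x$ and $x'$ in one class,

$$|\phi_x'-\phi_{x'}'|\le C(\tau|x-x'|+r^{s-1})$$

between $x$ and $x'$. Since $\phi_{x'}(x)\le\phi_x(x)$ and $\phi_{x'}(x')=f(x')$, it follows that

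$$f(x')-\phi_x(x')\le C\tau|x-x'|^2\qquad\text{if }|x-x'|\ge u_0:=r^{s-1}/\tau.\tag{8}$$

The points within $2u_0$ of the infimum or supremum of their class lie in $Cr^{-m}\tau^{-3}$ dyadic intervals. Their total length is at most $Cr^{s-1-m}\tau^{-4}\le C\tau$. This is where $s>m+1$ is used. By Lemma 1(b) these points need $C(r^{-C}+\sqrt{\tau/\epsilon})$ arcs.

Every other point $x$ has companions $x_-<x<x_+$ in its class, at distances $d_\pm\in[u_0,r]$. Let $u$ be the dyadic number with $4u\le\min d_\pm<8u$. Group these points, regardless of class, by the value of $u$, by the side on which the minimum is attained, and by the dyadic interval $J$ of length $u$ containing $x$.

Take $x,x'$ in one group, with values $\lambda,\lambda'$. The function $\Delta=\phi_{x'}-\phi_x$ vanishes at some $z$ between them. By (8), $\Delta(x_\pm)\le C\tau d_\pm^2$. Taylor's formula at $z$ therefore gives

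$$\pm\Delta'(z)+\tfrac12(\lambda'-\lambda)|x_\pm-z|\le C\tau|x_\pm-z|.\tag{9}$$

Adding the two inequalities gives $\lambda'-\lambda\le C\tau$. Exchanging $x$ and $x'$ then gives $|\lambda'-\lambda|\le C\tau$. The inequality (9) on the side of the minimum, used for both $x$ and $x'$, now gives $|\Delta'(z)|\le C\tau u$.

Thus Lemma 1(a) applies to the group, with $V=C\tau u^2$ and with $\psi$ the quadratic Taylor polynomial of one $\phi_x$. For each $u$ there are at most $2/u$ groups. Together the groups need $C\{r^{-C}+\log(1/r)\sqrt{\tau/\epsilon}\}$ arcs.

*Case 2: $|\nabla_yF_x|>g$ and $\|\nabla_y^2F\|\le\tau g^2$.* Put $v=\nabla_yF_x/(\tau|\nabla_yF_x|^2)$, so that $|v|\le1/(\tau g)$. The second derivative of $t\mapsto F(x+t,y(x)+tv)$ at zero is at least $-C+2/\tau-1/\tau$. By Hölder continuity it remains at least $1/(4\tau)$ for $|t|\le u_1$, where $u_1$ is a sufficiently high fixed power of $r$. Unless $x$ is within $u_1$ of an endpoint, we obtain

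$$f(x+u_1)+f(x-u_1)-2f(x)\ge u_1^2/(4\tau).$$

So the slope of the convex function $f+x^2/2$ increases by at least $u_1/(4\tau)$ on $[x-u_1,x+u_1]$. Its total increase is bounded. Hence the points of this case lie in dyadic intervals of length $u_1$ whose total length is at most $C\tau$. By Lemma 1(b) they need $C(r^{-C}+\sqrt{\tau/\epsilon})$ arcs.

*Case 3: $|\nabla_yF_x|>g$ and $\|\nabla_y^2F\|>\tau g^2$.* The Hessian in $y$ is negative semidefinite, so $F_{y_ly_l}\le-\tau g^2/m$ for some $l$. Treat each $l$ separately, and write $y'$ for the other coordinates.

Divide $(x,y)$-space into dyadic cubes whose side is a sufficiently high fixed power of $r$. Take a cube containing a point of this case. By the implicit function theorem, the zeros of $F_{y_l}$ in the cube lie on a graph $y_l=U(x,y')$. This graph is defined over the whole projection of the cube, and $\|U\|_{C^{s-1}}\le r^{-C}$.

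Put $\tilde F(x,y')=F(x,U(x,y'),y')$. Since $F_{y_l}=0$ on the graph, $\nabla\tilde F$ is the restriction of $\nabla_{x,y'}F$ to the graph. Hence $\|\tilde F\|_{C^s}\le r^{-C}$, with no loss of a derivative. These powers of $r$ do not depend on the side of the cube. So, if the side is small enough, $\tilde F$ has bounded $C^s$ norm after rescaling to the unit cube.

The function $\max_{y'}\tilde F$ is at most $f$, and equals $f$ at the points of this case in the cube. By the induction hypothesis, all the cubes together need $Cr^{-C}\epsilon^{-\rho'}$ arcs.

In total we have used $C(r^{-C}\epsilon^{-\rho'}+r^c\epsilon^{-1/2})$ arcs. Take $r$ to be a sufficiently small positive power of $\epsilon$. ∎

**Proof of Lemma 3.** Let $\chi$ be smooth and supported in $(-1,1)^{1+m}$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]^{1+m}$. For $m=0$ take $G_\omega=\chi(x)(\omega w^2/8-x^2)$.

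For $m\ge1$ put

$$r_i=(8b)^{-i},\qquad d_i=wA^mb^{m(p-i)},\qquad \mu=\frac{m\log b}{\log(8b)}<s-1.$$

Since $A\ge1/r$, we have $wA^m\le r^{s-1}/8$. Therefore

$$d_i\le\tfrac18r_i^{s-1}(r/r_i)^{s-1-\mu},\qquad0\le i\le p.\tag{10}$$

In particular $Mw=d_0\le1$.

We build a tree of points $z=(x_z,y_z)$ rooted at the origin. A node of level $i\le p$ carries the cube of half-side $r_i$ centred at it. For $i<p$ its children are

$$(x_z+j(u)d_{i+1},\ y_z+2r_{i+1}u),\qquad u\in\{0,\dots,b-1\}^m,$$

where $j(u)$ enumerates $0,\dots,b^m-1$. Put

$$\eta=\frac r{8A},\qquad L(y)=\frac w{2\eta}\sum_{l=1}^mA^{l-1}y_l.$$

The children of a node of level $p$ are the *leaves*

$$(x_z+L(2\eta u),\ y_z+2\eta u),\qquad u\in\{0,\dots,A-1\}^m,$$

which carry cubes of half-side $\eta$.

The cubes of siblings have disjoint interiors. By (10), they lie in the central half of their parent's cube. The first coordinates of the leaves are exactly $0,w,\dots,(M-1)w$.

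Attach a quadratic $q_z$ to each node, writing $z^*$ for its parent:

$$q_z=\begin{cases}-(x-x_z)^2&\text{at levels below }p,\\ -\{x-x_z-L(y-y_z)\}^2&\text{at level }p,\\ q_{z^*}-L(y-y_z)^2+\omega_iw^2/8&\text{at the leaf with }x_z=iw.\end{cases}$$

Let $\chi_z$ be $\chi$ transported to the cube of $z$, and define

$$G_\omega=\chi\,q_{\rm root}+\sum_{z\ne\rm root}\chi_z(q_z-q_{z^*}).$$

At every point, $G_\omega$ is a convex combination of $0$ and the quadratics of the nodes whose cubes contain that point. Only the quadratics of leaves can be positive. At a leaf,

$$q_z=-\{x-x_z-L(y-y_z)\}^2-L(y-y_z)^2+\omega_iw^2/8\le-\tfrac12(x-x_z)^2+\omega_iw^2/8.$$

This gives property 2. Property 3 follows by taking $y=y_z$, since $w\le\eta$. The bound on $G_\omega-G_0$ is immediate.

It remains to bound the norm. If a quadratic is bounded by $\vartheta\varrho^s$ on a cube of half-side $\varrho\le1$, its product with the transported cutoff has $C^s$ norm at most $C\vartheta$.

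On a cube of level $i\in\{1,\dots,p\}$, the change of centre contributes at most $C_bd_ir_i$ to $q_z-q_{z^*}$. At level $p$, the tilt $L$ contributes at most $CwA^mr\le Cr^s$. On a leaf cube, $|q_z-q_{z^*}|\le C(wA^{m-1})^2\le C\eta^s$. Terms of the same level have disjoint supports, and by (10) the sum over levels is geometric. ∎

**Proof of Proposition 3.** Take a block with parameters $(M,w)$ from Lemma 3, and take $\xi\le1/8$ with

$$k\xi^{-m}Mw\ge c.\tag{11}$$

A *slot* is an index $j\le k$ together with one of $\lfloor1/(2\xi)\rfloor^m$ non-overlapping cubes of side $2\xi$ in $[0,1]^m$. By (11) we can choose $K$ slots, with $K\asymp1/(Mw)$ and $KMw\le1$. Number them $i=0,\dots,K-1$, and let $y_i$ be their centres.

For each $i$ and each integer $0\le l<\lfloor1/(4\xi)\rfloor$, add to the function $F_j$ of slot $i$ the term

$$c\,\xi^sG_{\omega(i,l)}\Big(\frac{x-4\xi l-\xi-\xi iMw}{\xi},\ \frac{y-y_i}{\xi}\Big).$$

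The terms in each $F_j$ have disjoint supports, so $\|F_j\|_{C^s}\le1$ for small $c$. The leaves of all the blocks have first coordinates at least $\xi w$ apart. By Lemma 3, the intervals of length $\xi w/2$ centred at them give a system with

$$N\asymp1/(\xi w),\qquad a\asymp\xi^sw^2.$$

For (a), take $\kappa$ from (7) and put $\xi=(\epsilon\kappa^2)^{1/s}/8$. If $m=0$, take $w=1/\kappa$. If $m=1$, take $b=2$, $p=0$ and $A=\lceil\kappa^{2/s}\rceil$, so that $w\asymp1/\kappa$ and $M\asymp\kappa^{2/s}$. In both cases (11) holds, $a\asymp\epsilon$ and $N\asymp\Lambda(\epsilon)$.

For (b), fix $b$ and take $A=1/r$. Then $w\asymp r^{s+m-1}$ and $Mw\asymp r^{s-1-\mu}$. The choice $\xi=r^{(s-1-\mu)/m}/8$ satisfies (11), and gives

$$N\asymp\xi^{-(1+\theta)},\qquad a\asymp\xi^{s+2\theta},\qquad \theta=\frac{m(s+m-1)}{s-1-\mu}.$$

As $p$ varies, $a$ runs through a geometric sequence, up to constants. As $b\to\infty$ we have $\mu\to m$, so $(s+2\theta)/(1+\theta)\to\bar\sigma_m$. ∎

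**Proof of Theorems 1 and 2.** Suppose that $N$ arcs always suffice to resolve $[0,1]$ at accuracy $C\epsilon$. Since $f$ is Lipschitz, an arc on an interval shorter than $\epsilon$ can be replaced by a constant on a dyadic interval of length about $\epsilon$. Rounding the coefficients to multiples of $\epsilon$ leaves $\epsilon^{-C}$ possible arcs. Their upper envelope is within $C\epsilon$ of $f$, so

$$H(C\epsilon)\le CN\log(1/\epsilon).$$

Least squares over a minimal $\epsilon$-net has risk at most $C\{\epsilon^2+H(\epsilon)/n\}$. Propositions 1 and 2 now give all the upper bounds, since $\epsilon^2=r_n$ solves $n\epsilon^2=\Lambda(\epsilon)$.

For the lower bounds, take an $(N,a)$-system. By the Varshamov–Gilbert bound it contains $2^{N/8}$ functions at mutual $L^1$ distance at least $ca$. Hence $H(c'a)\ge cN$.

The Kullback–Leibler divergences from $f_0$ are at most $2na^2$. If $na^2\le c''N$, Fano's inequality gives $R_n\ge ca^2$ (Tsybakov, 2009, Chapter 2). A system can be multiplied by any constant below one without leaving the class. Proposition 3 therefore gives the lower bounds in Theorem 1 and Theorem 2(b).

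Finally, $\bar\sigma_m=2$ when $s=m+1$. For $s<m+1$, the class $\mathcal V_s(1,m)$ contains a constant multiple of $\mathcal V_{m+1}(1,m)$. This gives Theorem 2(a). ∎

**Proof of Theorem 3.** Gaussian model selection (Birgé and Massart, 2001) gives

$$E\|\hat f-f\|_2^2\le C\min_{\Pi,D}\big\{\|f-f_{\Pi,D}\|_2^2+(D+1)|\Pi|\,n^{-1}\log n\big\},\tag{12}$$

where $f_{\Pi,D}$ is the projection of $f$.

Let $N$ arcs resolve $[0,1]$ at accuracy $C\epsilon$, with $\epsilon\ge n^{-1/2}$. The set on which one arc exceeds another has boundedly many components. By the Davenport–Schinzel bound, the upper envelope consists of at most $CN\log(2N)$ sub-arcs (Sharir and Agarwal, 1995).

Fix $D\ge2$. Cut each sub-arc $\psi$ at $C_D$ points so that, between them, $\psi^{(D)}$ exists, is monotone and has constant sign. Let $Z$ be the set of all cut points and endpoints. Take a finite difference of order $D$ on the side where $|\psi^{(D)}|$ increases. Since $\psi$ is bounded, this gives

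$$|\psi^{(D)}(x)|\le C_D\,\mathrm{dist}(x,Z)^{-D}.$$

Starting from $[0,1]$, bisect every dyadic interval that is longer than $\epsilon$ and whose concentric triple meets $Z$. Then divide each resulting interval into about $\epsilon^{-1/D}$ equal dyadic parts.

On each part, $f$ is within $C_D\epsilon$ of a polynomial of degree $D$. This follows from the last display away from $Z$, and from the Lipschitz property of $f$ near $Z$. The partition has at most $C_DN\log(2N)\epsilon^{-1/D}\log(1/\epsilon)$ intervals, each of length at least $1/n$. Insert this in (12), take $D$ large, and use Propositions 1 and 2. ∎

**Proof of Theorem 4.** (a) The upper bound is the entropy of a Hölder ball in $d+m$ variables.

For the lower bounds, use the block $\chi(x,y)(\omega w^2/8-|x|^2)$ with $x\in\mathbb R^d$, scaled as in Proposition 3. In each $x$-cube of side $4\xi$, place a number of blocks of order $w^{-d}$, in distinct slots, with centres on a grid of mesh $\xi w$. This is possible if $w^{-d}\le k\xi^{-m}$. It gives

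$$H_d(c\xi^sw^2)\ge c(\xi w)^{-d}.$$

Take $w=\xi^{m/d}$ for the first assertion and $w=k^{-1/d}$ for the second.

(b) Let $p=5^j$ and $q=p^2$. Let $S$ consist of the residues modulo $q$ whose base-5 digits in positions $0,2,4,\dots$ belong to $\{0,2\}$. Then $|S|=10^j$. The difference of two distinct elements of $S$ is not a square modulo $q$. Indeed, its lowest nonzero digit is either in an odd position or congruent to $\pm2$ modulo 5.

Write $\bar u$ for $u$ reduced modulo $q$, and put

$$\mathcal P=\{(u,v)\in\mathbb Z^2:\ 0\le\bar u<p,\ \ v-u^2\bmod q\in S\}.$$

Through each point of $\mathcal P$ draw the line of slope $2\bar u$. If $(u+t,v+2\bar ut)\in\mathcal P$, then two elements of $S$ differ by $t^2$ modulo $q$. Hence $p$ divides $t$, and the restriction on $\bar u$ forces $q$ to divide $t$. Conversely, every multiple $t$ of $q$ gives a point of $\mathcal P$ with the same line. So each line carries points of $\mathcal P$ at horizontal spacing $q$, and these points are at vertical distance at least one from every other line.

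Let $M=\lceil p^{6/(s-2)}\rceil$. Keep the lines through the points with $0\le u<p$ and $0\le v<Mpq$. Their number is

$$k=Mq\,10^j\asymp M^{s/2}2^j.$$

Put $w=1/(3Mpq)$, so that $w^2\asymp M^{-s}$, and use the coordinates $x_1=u/(Mq)$ and $x_2=wv$. Each line $x_2=L(x_1)$ then has slope at most one. It carries $M$ points of $\mathcal P$ in the unit square, with first coordinates $x_{L,i}$. With a one-dimensional cutoff $\chi$, define

$$F_L(x)=-\{x_2-L(x_1)\}^2+\frac{w^2}2\sum_i\omega_{L,i}\,\chi\big(2M(x_1-x_{L,i})\big).$$

These functions have bounded $C^s$ norm. At the $i$th point of $L$, their maximum equals $\omega_{L,i}w^2/2$. After multiplication by a constant, we obtain $2^{kM}$ members of the class at mutual distance at least $cw^2$. So, for some $\epsilon\asymp M^{-s}$,

$$H_2(\epsilon)\ge ckM\asymp k^{1-2/s}\epsilon^{-2/s}\,2^{2j/s}.$$

Since $\log k\asymp j\asymp\log(1/\epsilon)$, the last factor is at least $ck^\gamma$ for some $\gamma>0$. ∎
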